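\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\MVb}{\overline{MV}}
\newcommand{\VMb}{\overline{VM}}

\title{High-Probability State-wise Constraint Satisfaction:\\ A Short Proof of the ASCPO Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A safe reinforcement learning agent should respect its constraints at every step of almost every episode. Absolute State-wise Constrained Policy Optimization (ASCPO) pursues this goal by constraining surrogates for the mean and variance of the largest cost in an episode. The published proof of its guarantee perturbs a discounted variance recursion and then removes the discount. We give a short direct proof. The idea is that the variance surrogate does not have to bound the variance of the new policy. It is enough to bound a weighted average of the old and new variances, and one martingale decomposition gives such a bound. The confidence level is unchanged. We correct one sign in the printed surrogate and show by example that the theorem fails without the correction. The guarantee also holds for every value of the coefficient $|K|_{\max}$, which ASCPO tunes as a hyperparameter.
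\end{abstract}

\noindent\textbf{Keywords:} State-wise Constraint, Surrogate Function, Martingale, Cantelli's Inequality, Safe Reinforcement Learning

\section{Introduction}

In safe reinforcement learning (RL), a bound on expected cost still allows a sizeable fraction of episodes to be unsafe. \citet{ascpo} proposed ASCPO to control this fraction. Each update keeps a surrogate for ``mean plus $k$ times variance'' of the maximum state-wise cost below a threshold. Their main result, Theorem~1, says that the updated policy then respects the threshold with probability at least $1-1/(k^2\psi+1)$, where $\psi$ is the smallest variance of any policy.

Their proof bounds each part of the new variance separately. It introduces a discount $\gamma$, expands Sobel's variance recursion in powers of the transition matrix, and compares the expansions for the two policies term by term. It then imports a bound on the mean and lets $\gamma\to1$. Two of these steps are not justified as written. The comparison bounds a product $AK$ by $A|K|_{\max}$, although the advantage $A$ can be negative. The limit treats $(\gamma-\gamma^h)/(1-\gamma)^2$ as a polynomial, although it diverges for $h\ge2$.

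In this paper, we use the fact that $\psi$ is also a lower bound on the \emph{old} variance. The same confidence then follows if the surrogate bounds the variance of some mixture of the two trajectory laws with weight at least $1/2$ on the new one. This weaker statement can be checked directly. Our contribution is as follows:
\begin{itemize}
\item We prove the ASCPO guarantee with no discount, limit, variance recursion or imported policy bound. The only results quoted are the inequalities of Pinsker and Cantelli. The formulas of \citet{ascpo} are not all consistent with each other, and Remark~\ref{rmk:read} says exactly which readings the proof covers.
\end{itemize}

\section{Related Work}

\paragraph{Bounds in expectation}
The telescoping identity for the difference of two values is due to \citet{kakade}. It underlies the trust region bounds of \citet{trpo} and \citet{cpo}, which \citet{scpo} adapt to the maximum state-wise cost. Our Proposition~\ref{prop:mean} is the standard finite-horizon form of this argument, reproved here for completeness. \citet{trm} review it and give sharper versions.

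\paragraph{Bounds with high probability}
The closest work is \citet{ascpo} and its discounted predecessor \citep{apo}. The surrogates, the split into MeanVariance and VarianceMean, the comparison of squared values in \eqref{eq:second}, and the use of a one-sided Chebyshev inequality all come from these papers. \citet{canary} also use Cantelli's inequality, for a different update that stores accumulated cost in the state. Our orthogonality step is the martingale form of the variance identity of \citet{sobel}. Lemma~\ref{lem:step} uses two standard changes of measure: Cauchy--Schwarz with the Hellinger distance (compare \citealp{wang}), and the entropy inequality of \citet{dv}.

To our knowledge, no other proof of the ASCPO guarantee has appeared, and the mixture argument has not been used for it before.

\section{Problem Formulation}

\subsection{Maximum State-wise Cost}

We use the episodic model of \citet{ascpo}. A state $s$ is augmented with the running maximum of each cost. The maximum of the $i$-th cost over an episode is then a sum of increments,
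\[
X_i=\sum_{t=0}^{H-1}D_i(s_t,a_t,s_{t+1}),\qquad s_0\sim\mu .
\]
Every episode ends within $H$ transitions, and all later increments are zero. (If $H$ truncates a continuing task, the clock is part of the state.) The constraints are treated one at a time, so we drop the index $i$.

Let $\pi$ be the current policy and $\pi'$ a candidate. We write $\E$ and $\E'$ for expectations under them, with a subscript $s$ when the process starts at $s$. The mean and variance of $X$ are $\cE,\cV$ under $\pi$ and $\cE',\cV'$ under $\pi'$. These moments and all terms of the surrogates are taken to be finite. In particular, the ratio $\xi=\pi'(a|s)/\pi(a|s)$ is defined.

\subsection{Upper Probability Bound}

Fix $k\ge0$ and a number $\psi$ with $0<\psi\le\min\{\cV,\cV'\}$. The choice of \citet{ascpo}, the minimum variance over all policies, is one such number. The target confidence is
\[
p=1-\frac1{k^2\psi+1}.
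\]

\begin{prop}[Half of the variance suffices]\label{prop:tail}
If $U\ge(\cV'+\psi)/2$, then $\Pr_{\pi'}(X\le\cE'+kU)\ge p$.
\end{prop}

\begin{proof}
Cantelli's inequality states that $\Pr_{\pi'}(X>\cE'+x)\le\cV'/(\cV'+x^2)$ for $x\ge0$. Take $x=kU$ and note that $U^2\ge\cV'\psi$.
\end{proof}

\section{The ASCPO Guarantee}

\begin{table}[ht]
\centering
\caption{Notation. Our time $t$ corresponds to the remaining horizon $h=H-t$ of \citet{ascpo}. Sums over $t$ run from $0$ to $H-1$ unless shown otherwise.}
\label{tab:not}
\smallskip
\begin{tabular}{ll}
\toprule
\textbf{Notation} & \textbf{Description}\\
\midrule
$V_t(s)$ & Expected sum of $H-t$ increments from $s$ under $\pi$, with $V_H=0$\\
$A_t(s,a,s')$ & Advantage $D(s,a,s')+V_{t+1}(s')-V_t(s)$, which satisfies $\E_sA_t=0$\\
$A_t(s,a)$ & Mean of $A_t(s,a,s')$ over the next state $s'$\\
$\omega_t(s)$ & Variance of $A_t$ over one step of $\pi$ from $s$\\
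$g_t(s),\ v_t(s)$ & Mean and variance of $A_t$ over one step of $\pi'$ from $s$\\
$Z$ & Drift $\sum_t g_t(s_t)$\\
$\kappa(s)$ & $\mathcal D_{KL}(\pi'\|\pi)[s]$\\
$\delta,\ \rho$ & $\sup_s\kappa(s)$ and $\big(\frac12\sum_{t=0}^{H}\E\kappa(s_t)\big)^{1/2}$\\
$\epsilon,\ \epsilon'$ & $\sup_{s,a,t}|A_t(s,a)|$ and $\sup_s|g_0(s)|$\\
$c$ & $H(H-1)\epsilon\delta$\\
$MV,\ MV'$ & MeanVariance $\E_\mu\Var(X\mid s_0)$ under $\pi$ and under $\pi'$\\
$\mathcal S_t$ & Set of states that can occur at time $t$ under some policy\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Surrogate Functions for the Constraints}

With the notation of Table~\ref{tab:not}, the upper and lower surrogates for the mean are
\begin{equation}\label{eq:E}
\cE^{u},\ \cE^{l}\;=\;\cE+\sum_{t=0}^{H}\E\big[g_0(s_t)\pm2(H+1)\epsilon'\rho\big]
\;=\;\cE+\E Z\pm2(H+1)^2\epsilon'\rho .
\end{equation}
The sum over $t$ is the integral against the undiscounted occupancy measure $\bar d_\pi$ of \citet{ascpo}. The second equality holds because episodes end by time $H$, so that $g_0=g_t$ on $\mathcal S_t$ for $t<H$, and $g_0=0$ on $\mathcal S_H$.

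The two surrogates for the variance are
\begin{align}
\MVb&=MV+T, & T&=\sum_t\Big(\sup_s|G_t(s)|+2\sup_s\omega_t(s)\Big),\label{eq:MV}\\
\VMb&=\E_\mu V_0^2+Q-\min_{\cE^l\le x\le\cE^u}x^2, & Q&=\sup_s\big(\eta(s)^2+2|V_0(s)|\,\eta(s)\big),\label{eq:VM}
\end{align}
where
\[
G_t(s)=\E_s\big[(\xi-1)A_t^2+2\xi A_tK+K^2\big],\qquad \eta(s)=|\E_sZ|+c .
\]
Here $K$ stands for the coefficient $|\overline K^h|_{\max}$ of \citet{ascpo}. We allow it to be \emph{any} real number, possibly depending on $t$, $s$ and the two policies.

\begin{rmk}[Reading the original formulas]\label{rmk:read}
We fix three points in the displays of \citet{ascpo}.
\begin{enumerate}
\item[(i)] The quantities $\cE$, $MV$, $\omega_t$ and $\epsilon$ refer to the current policy, as in their proofs. Some displays print the symbol of the candidate instead.
\item[(ii)] Their $\eta$ is printed with $H(1-H)$ in place of $H(H-1)$. With that sign the theorem is false (Appendix~\ref{app:sign}). The same sign occurs in $K$, where it does not affect our proof.
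\item[(iii)] In their Proposition~3 and their proof of Theorem~1, $K$ stands outside the expectation over $(a,s')$. Their implementation treats it as a scalar. We follow this reading. One display writes $K$ inside the expectation, where its defining formula would let it vary with $s'$. Appendix~\ref{app:K} covers that variant for $H\ge512$. We do not prove that variant for shorter horizons.
\end{enumerate}
\end{rmk}

The next three propositions are proved in Appendix~\ref{app:proofs}.

\paragraph{Bound for the expectation}
The advantages telescope along every trajectory:
\begin{equation}\label{eq:tel}
X=V_0(s_0)+\sum_tA_t(s_t,a_t,s_{t+1}).
\end{equation}
Hence $\E'_sX=V_0(s)+\E'_sZ$ and $\cE'=\cE+\E'Z$. The surrogates replace $\E'Z$ by $\E Z$, at the following cost.

\begin{prop}[Bound of the mean drift]\label{prop:mean}
We have $|\E'Z-\E Z|\le(H+1)^2\epsilon'\rho$, and $|\E'_sZ-\E_sZ|\le c$ for every $s$.
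\end{prop}

\paragraph{Bound for the variance}
Under $\pi'$, the sum in \eqref{eq:tel} is a martingale plus the drift $Z$. To measure these two parts, put $b_t=\sup_{\mathcal S_t}|g_t|\le\epsilon'$ and
\[
\sigma^2=\sum_t\sup_{\mathcal S_t}v_t,\qquad B=\sum_{t=1}^{H-1}b_t,\qquad W=\sum_t\sup_s\omega_t(s).
\]

\begin{prop}[Bound of MeanVariance]\label{prop:mv}
We have $MV'\le(\sigma+B)^2$ and $T\ge\sigma^2+W$.
\end{prop}

Thus $T$ covers the martingale, but it may not cover the drift. Mixing in the old policy with weight $\lambda$ removes the excess and shifts the mean by about $\lambda\E Z$. Proposition~\ref{prop:mean} uses only half of the penalty in \eqref{eq:E}, and the other half covers this shift.

\begin{prop}[Mixing weight]\label{prop:lam}
There is $\lambda\in[0,\frac12]$ such that
\[
(1-\lambda)(\sigma+B)^2\le T+\lambda c^2\qquad\text{and}\qquad\lambda|\E Z|\le(H+1)^2\epsilon'\rho .
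\]
\end{prop}

\subsection{Constraint Satisfaction}

The ASCPO update maximizes a reward surrogate over the policies $\pi'\in\Pi_\theta$ that satisfy, for each cost and its threshold $w$,
\begin{equation}\label{eq:con}
\cE^u+k\big(\MVb+\VMb\big)\le w .
\end{equation}

\begin{theorem}[{\citealp[Theorem~1]{ascpo}}]\label{thm:main}
If $\pi'$ satisfies \eqref{eq:con}, then $\Pr_{\pi'}(X\le w)\ge p$. In particular, this holds for every constraint when $\pi'$ is the ASCPO update of $\pi$.
\end{theorem}

\begin{proof}
Take $\lambda$ from Proposition~\ref{prop:lam}. Consider the mixture that runs a whole episode with $\pi$ with probability $\lambda$, and with $\pi'$ otherwise.

Its mean is $\cE_\lambda=\cE+(1-\lambda)\E'Z$. By Propositions~\ref{prop:mean} and~\ref{prop:lam},
\[
|\cE_\lambda-\cE-\E Z|\le(1-\lambda)|\E'Z-\E Z|+\lambda|\E Z|\le2(H+1)^2\epsilon'\rho ,
\]
so $\cE_\lambda\in[\cE^l,\cE^u]$.

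Next, Proposition~\ref{prop:mean} gives $|\E'_sX|\le|V_0(s)|+\eta(s)$. Together with Proposition~\ref{prop:mv}, this yields
\begin{equation}\label{eq:second}
\E'X^2=MV'+\E_\mu\big[(\E'_{s_0}X)^2\big]\le(\sigma+B)^2+\E_\mu V_0^2+Q .
\end{equation}
Also $\E X^2=MV+\E_\mu V_0^2$ and $Q\ge c^2$. By Proposition~\ref{prop:lam}, the second moment of the mixture is therefore at most
\[
T+\lambda c^2+(1-\lambda)Q+\lambda MV+\E_\mu V_0^2\;\le\;\MVb+\E_\mu V_0^2+Q .
\]
Subtracting $\cE_\lambda^2$ shows that the variance of the mixture is at most $U=\MVb+\VMb$.

The variance of a mixture is at least the weighted average of the variances. Since $\lambda\le\frac12$ and $\cV,\cV'\ge\psi$, we get
\[
U\ge(1-\lambda)\cV'+\lambda\cV\ge\tfrac12(\cV'+\psi).
\]
Finally, $\cE'\le\cE^u$ by Proposition~\ref{prop:mean}, so \eqref{eq:con} gives $\cE'+kU\le w$. Proposition~\ref{prop:tail} completes the proof.
\end{proof}

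\section{Conclusion}

The ASCPO guarantee follows from one telescoping identity and the first two moments of a mixture of the old and new policies. The proof works directly at finite horizon and shows that tuning $|K|_{\max}$ does not affect the guarantee. Like the original theorem, it concerns the exact update and does not cover the other approximations made in the implementation.

\appendix

\section{Additional Proofs}\label{app:proofs}

\subsection{One-step Inequalities}

We use Pinsker's inequality in the form $\E_s|\xi-1|\le\sqrt{2\kappa(s)}$.

\begin{lemma}\label{lem:step}
Fix $s$ and $t$, and omit them from the notation. Then
\begin{enumerate}
\item[(a)] $|g|\le\epsilon\sqrt{2\delta}$;
\item[(b)] $|g|\le\E_s|(\xi-1)A|\le\sqrt{2\kappa\,(v+g^2+\omega)}$;
\item[(c)] $g^2\le\omega/n+2n\epsilon^2\delta^2$ for every $n\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\E_sA=0$, we have $g=\E_s[(\xi-1)A]=\E_s[(\xi-1)A(s,a)]$. Pinsker's inequality gives (a).

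For (b), the inequality $\xi\log\xi\ge2(\xi-\sqrt\xi)$ gives $\E_s(\sqrt\xi-1)^2\le\kappa$. Also
\[
\E_s\big[(\sqrt\xi+1)^2A^2\big]\le2\,\E_s\big[(\xi+1)A^2\big]=2(v+g^2+\omega).
\]
Write $\xi-1=(\sqrt\xi-1)(\sqrt\xi+1)$ and apply Cauchy--Schwarz.

For (c), we may assume $\epsilon>0$. Let $x=n^{-1/2}$ and $y=\pm A(s,a)/\epsilon\in[-1,1]$, where $\pm$ is the sign of $g$. Convexity on $[-1,0]$ and on $[0,1]$ gives
\[
e^{xy}\le1+y\sinh x+|y|(\cosh x-1).
\]
Here $\E_sy=0$ and $\E_s|y|\le\sqrt\omega/\epsilon$. Since $x\le1$, we also have $\cosh x-1\le x^2(\cosh1-1)\le x^2/\sqrt2$. By Jensen's inequality,
\[
\frac{x|g|}{\epsilon}-\kappa=\E'_s\log\frac{e^{xy}}{\xi}\le\log\E_se^{xy}\le\frac{x^2}{\epsilon}\sqrt{\frac\omega2}.
\]
Thus $|g|\le\sqrt{\omega/(2n)}+\sqrt n\,\epsilon\delta$, and squaring gives (c).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:mean}}

\begin{proof}
Replace $\pi'$ by $\pi$ one step at a time, in the order $j=0,1,\dots,t-1$. The $j$-th replacement changes the mean of $g_t(s_t)$ by $\E[(1-\xi(s_j,a_j))F_j]$, where $F_j=\E'[g_t(s_t)\mid s_j,a_j]$. Since $|F_j|\le b_t$, Pinsker's inequality gives
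\[
|\E'g_t(s_t)-\E g_t(s_t)|\le b_t\sum_{j<t}\E\sqrt{2\kappa(s_j)}\le 2t\epsilon'\rho .
\]
From a fixed start $s$, the same argument and Lemma~\ref{lem:step}(a) give the bound $\epsilon\sqrt{2\delta}\cdot t\sqrt{2\delta}=2t\epsilon\delta$. Sum over $t$, using $\sum_t2t=H(H-1)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:mv}}

\begin{proof}
By \eqref{eq:tel},
\[
X-V_0(s_0)-g_0(s_0)=\sum_t\big(A_t-g_t(s_t)\big)+\sum_{t=1}^{H-1}g_t(s_t).
\]
Under $\pi'$, the terms of the first sum are martingale differences. They are orthogonal, so that sum has $L^2$ norm at most $\sigma$. The second sum is at most $B$ in absolute value. Since $MV'$ is the minimum of $\E'(X-f(s_0))^2$ over functions $f$, we get $MV'\le(\sigma+B)^2$.

For every value of $K$,
\[
G_t(s)+\omega_t(s)=\E'_s(A_t+K)^2\ge v_t(s).
\]
Taking suprema and summing gives $T\ge\sigma^2+W$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lam}}

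\begin{proof}
If $(\sigma+B)^2\le T$, take $\lambda=0$. Otherwise $B>0$, so $n=H-1\ge1$. Put
\begin{equation}\label{eq:lam}
R^2=(\sigma+B)^2+c^2,\qquad\lambda=\frac{(\sigma+B)^2-T}{R^2}.
\end{equation}
The first required inequality is then an equality.

Recall that $c=n(n+1)\epsilon\delta$. Lemma~\ref{lem:step}(c) gives
\[
B^2\le n\sum_{t=1}^nb_t^2\le W+2n^3\epsilon^2\delta^2\le W+\tfrac12c^2 .
\]
Hence $(\sigma+B)^2\le2\sigma^2+2B^2\le2T+c^2$, which says that $\lambda\le\frac12$.

Lemma~\ref{lem:step}(c) also gives $\sum_{t=0}^nb_t^2\le W+2n(n+1)\epsilon^2\delta^2\le W+c^2$. With $N_t^2=\sup_{\mathcal S_t}(v_t+g_t^2+\omega_t)$ and $N^2=\sigma^2+2W+c^2$, part (b) and Cauchy--Schwarz now yield
\begin{equation}\label{eq:N}
\sum_tN_t^2\le N^2,\qquad|\E Z|\le\sum_tN_t\,\E\sqrt{2\kappa(s_t)}\le2\rho N .
\end{equation}
From $\sigma^2+W\le T<(\sigma+B)^2$ we get $N\le\sqrt2R$ and $\lambda\le2B(\sigma+B)/R^2\le2B/R$. Therefore
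\[
\lambda|\E Z|\le4\sqrt2\,B\rho\le8(H-1)\epsilon'\rho\le(H+1)^2\epsilon'\rho.\qedhere
\]
\end{proof}

\section{Other Readings of the Surrogates}

This appendix supports Remark~\ref{rmk:read}. It is not used in the proof of Theorem~\ref{thm:main}.

\subsection{The Printed Sign}\label{app:sign}

Suppose that $\eta(s)=|\E_sZ|-c$. Take $H=2$ and one start state, with all other states terminal. Three actions have costs $y$, $y+1$ and $y+r$, each plus a fair $\pm1$ noise, where $y$ is large. Every policy has variance at least $1$, so $p>0$ for $k>0$.

Let $x=0.01$, $\pi=(\frac12,\frac12,0)$ and $\pi'=(\frac12-x,\frac12+x,0)$, with the policies equal at terminal states. Then $2x^2\le\delta\le2.01x^2$. Choose $r=\frac12+x/(4\delta)$, so that $\epsilon=x/(4\delta)$ and $c=x/2$.

Now $\E Z=\epsilon'=x$, the penalty in \eqref{eq:E} is below $x/4$, and $|\eta|=x/2$ at every state. With $\cE=y+\frac12$, this gives
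\[
\VMb\le\cE^2+\tfrac14x^2+x\cE-\big(\cE+\tfrac34x\big)^2\le-\tfrac12x\cE ,
\]
with or without an absolute value inside the supremum defining $Q$. The term $\MVb$ does not depend on $y$. For $k=400$, the left side of \eqref{eq:con} is thus at most $-y+O(1)$.

Take $w=0$ and $\Pi_\theta=\{\pi,\pi'\}$. For large $y$, the candidate $\pi'$ is feasible and $\pi$ is not. The update returns $\pi'$, yet $\Pr_{\pi'}(X\le0)=0$.

\subsection{A Coefficient That Varies with the Next State}\label{app:K}

Let $L_t(s)=\E_s\sum_{j=t}^{H-1}g_j(s_{j-t})$. Suppose that $K$ equals $|L_{t+1}(s')-L_t(s)|$ plus a constant, inside the expectation defining $G_t$. We show that Theorem~\ref{thm:main} still holds when $H\ge512$. This includes the horizon $1000$ used in the experiments of \citet{ascpo}. The proof of the theorem depends on $K$ only through Proposition~\ref{prop:lam}, so we recheck that proposition.

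For $s\in\mathcal S_t$ we have $|L_{t+1}(s')|\le B$, so $J=K-\E_sK$ satisfies $|J|\le2B$. Expanding $G_t$ gives
\begin{align*}
G_t+\omega_t&=v_t+(g_t+\E_sK)^2+\E_sJ^2+2\E'_s[A_tJ]\;\ge\;v_t-4BN_t,\\
G_t+2\omega_t&=v_t+(g_t+\E_sK)^2+\E_s(A_t+J)^2+2\E_s[(\xi-1)A_tJ]\;\ge\;v_t-4B\sqrt{2\delta}\,N_t ,
\end{align*}
where the last step uses Lemma~\ref{lem:step}(b). The bounds \eqref{eq:N} do not involve $K$, and they give $\sum_tN_t\le\sqrt HN$. Also $B\le(H-1)\epsilon\sqrt{2\delta}$. Summing over $t$, and using \eqref{eq:MV} directly for the third bound, we obtain
\[
T\ge\sigma^2+W-4\sqrt HBN,\qquad T\ge\sigma^2-\frac{8cN}{\sqrt H},\qquad T\ge2W .
\]

Assume $(\sigma+B)^2>T$, since otherwise $\lambda=0$ works, and define $\lambda$ by \eqref{eq:lam}. The third bound gives $N\le\sqrt2R$. The first then gives $\lambda\le(2+4\sqrt{2H})B/R$. Hence
\[
\lambda|\E Z|\le(4\sqrt2+16\sqrt H)B\rho\le(H+1)^2\epsilon'\rho .
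\]
Multiplying parts (a) and (b) of Lemma~\ref{lem:step} gives $b_t^2\le2\epsilon\delta N_t$, so $B^2\le2cN/\sqrt H$. Add the second and third bounds on $T$ with weights $\frac53$ and $\frac13$, and use $(\sigma+B)^2\le\frac43\sigma^2+4B^2$. For $H\ge512$ this gives
\[
2T+c^2-(\sigma+B)^2\ge\frac13\Big(N^2+2c^2-\frac{64\,cN}{\sqrt H}\Big)\ge\frac13\big(N-\sqrt2\,c\big)^2\ge0 ,
\]
so $\lambda\le\frac12$, as required.

\end{document}
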